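# The base of the exponential for Policy Iteration on stochastic games with linearly many states

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Policy Iteration (PI), also called Switch-All or the Hoffman–Karp algorithm, on discounted 2-Player Turn-Based Stochastic Games (2TBSGs) with at most two actions per state. Let $n$ be the number of states of the player whose policy is improved. Hollanders, Gerencsér, Delvenne & Jungers [HGDJ] bounded the number of steps by $(2+o(1))2^n/n$, sharpening a result of Mansour & Singh [MS99], and asked for the true base of the exponential. They quote the lower bounds $\Omega(2^{n/9})$ for Parity Games and $\Omega(2^{n/2})$ for Acyclic Unique Sink Orientations (AUSOs). Hansen & Zwick conjectured Fibonacci growth, with base $1.618\ldots$ [Han12].

Our first contribution is that the base for 2TBSGs is $2$, even when the whole game has only linearly many states. For every $c<2$ we construct games with $O(n)$ states in total on which PI takes at least $c^n$ steps (Section 3). The numbers in these games are rational but exponentially long.

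Our second contribution concerns games of polynomial encoding length. For every $c<1.7087$ we obtain $c^n$ steps with $O(n)$ states and numbers of $O(n^2)$ bits (Section 4). The Fibonacci conjecture was known to overestimate the case $n=7$, which left it open as an upper bound. It fails as an upper bound too, by an exponential factor, on instances of polynomial size.

In both results the discount factor depends on $n$ and the hidden constants depend on $c$. Both use the second player and random transitions, so they do not cover Markov Decision Processes (MDPs) or Parity Games. They rest on one reduction, stated in Section 1 and proved in Section 2. Section 5 discusses earlier work.

## 1 Long runs of Policy Iteration: problem, tools and reduction

### 1.1 Problem statement

**Definition 1 (Game).** Each state belongs to Max or to Min. Max states have two actions, $0$ and $1$, and Min states have one or two. An action $A$ at a state $s$ has a reward $r(s,A)$ and a distribution $p(\cdot\mid s,A)$ on the states. For a discount factor $\gamma<1$ and a vector $v$, put
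$$Q(s,A)=r(s,A)+\gamma\sum_j p(j\mid s,A)\,v(j).$$
The *value* of a policy $\pi\in\{0,1\}^n$ of Max is the unique $v$ that solves the *evaluation equations*: $v(s)=Q(s,\pi(s))$ at Max states and $v(s)=\min_A Q(s,A)$ at Min states.

**Definition 2 (Policy Iteration).** A step of PI computes the value of the current policy and switches every Max state whose other action has strictly larger $Q$.

**Problem 1.** Find the exponential growth rate, in $n$, of the longest run of PI.

We will design our games with $\gamma=1$ and an absorbing *sink* of value $0$, and introduce the discount at the end.

### 1.2 Main tools

**Definition 3 (Network).** A *network* is an acyclic circuit over the reals with gates $\min(X,X')$ and $\alpha X+\alpha'X'$, where the *coefficients* $\alpha,\alpha'$ are nonnegative. Constants are treated as inputs.

Multiplying all inputs of a network by a positive number multiplies every gate by that number.

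**Lemma 1 (Networks in games).** *Let $c$ be a state. Consider a network with $S$ gates and coefficients at most $B\ge1$. Suppose that each input has the form $\alpha\,(v(j)-v(c)+r)$, where $j$ is a state and $0\le\alpha\le\frac12(2B)^{-S}$. By adding one Min state per gate and per input, we obtain for each gate $F$ an action with $Q=v(c)+F$. The new states contain no cycle, and play leaves them for $c$ with probability at least $1/2$, whatever Min does.*

*Proof.* Put $\lambda=2B$. Number the gates $1,\dots,S$ in topological order and give the inputs the number $0$. A node $F$ numbered $i$ will be a state of value $v(c)+\lambda^{S-i}F$. All probability not assigned below goes to $c$.

An input has reward $\lambda^S\alpha r$ and moves to $j$ with probability $\lambda^S\alpha$. A linear gate $i$ moves to each argument $i'$, of coefficient $\alpha$, with probability $\alpha\lambda^{i'-i}\le1/2$. At a minimum gate $i$, Min chooses an argument $i'$ and moves to it with probability $\lambda^{i'-i}$. The required action moves to gate $i$ with probability $\lambda^{i-S}$. □

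The new values, and these $Q$-values, differ from $v(c)$ by at most $(2B)^S$ times the largest absolute input.

**Lemma 2 (Boolean computation).** *Let $b_1,\dots,b_m$ be symbols from a fixed alphabet. Suppose we have nonnegative inputs $X_{i,a}$ with $X_{i,a}\ge1$ for $a\ne b_i$ and $X_{i,b_i}\le\nu$. A Boolean circuit of size $O(m)$ in the statements "$b_i=a$" is simulated by a network of size $O(m)$. True outputs equal $1$ and false outputs are at most $2^{O(m)}\nu$. On arbitrary nonnegative inputs, the outputs lie in $[0,1]$.*

*Proof.* Represent "$b_i\neq a$" by $\min(1,X_{i,a})$, and "$b_i=a$" by the conjunction of "$b_i\ne a'$" over $a'\ne a$. Compute each gate together with its negation by De Morgan's laws, using $\min(X,X')$ for AND and $\min(1,X+X')$ for OR. Each operation at most doubles the bound on false values. □

### 1.3 A reduction to reading a counter

Our games store a counter in the *set of states that are switching*. The unit of storage is the following.

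**Definition 4 (Cell).** A *cell* has positions $1,\dots,N$, an alphabet $\Sigma$ of size $q$, and two words $x^0(a),x^1(a)\in\{0,1\}^N$ for each $a\in\Sigma$. Superscripts of $x$ are read modulo $2$. Let $T(a)$ be the set of positions where the two words differ. Write $j\prec_k s$ if $j<s$ and $k$ is even, or if $j>s$ and $k$ is odd. We require:

**(C)** For every $k$ and all $a\ne b$, some $j\in T(a)\setminus T(b)$ precedes, in $\prec_k$, every position where $x^{k+1}(a)$ and $x^{k+1}(b)$ differ.

Fix an even $M\ge2$ and put $L=M+2$ and $P=LM$. Fix a cell such that $P$ divides $q$, and list its symbols as $\sigma_0,\dots,\sigma_{q-1}$. All these data are constants. The growing parameter is the number $m=Mh$ of cells in the counter.

**The counter.** For $0\le u<q^m$, let $d_m,\dots,d_1$ be the base-$q$ digits of $q^m-1-u$, and let $d_{m+1}=0$. The word $\Gamma(u)\in\Sigma^m$ has in cell $i$ the symbol $\sigma_{d_i}$ if $d_{i+1}$ is even, and $\sigma_{q-1-d_i}$ otherwise. This is a reflected Gray code: since $q$ is even, consecutive words differ in one cell.

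Split the cells into $M$ parts of $h$ cells. For $0\le e<Mq^m$, *copy* $e$ is part $e\bmod M$ of $\Gamma(\lfloor e/M\rfloor)$. Its *age* at time $t$ is $t-e$.

The copies of ages $1,\dots,M$ contain each cell once. This defines the *age* and the *symbol* of each cell at time $t$. These copies come from at most two consecutive words of the Gray code, so together they form a word $\Gamma(u(t))$. Moreover,
$$u(t)\text{ is nondecreasing},\qquad 1\le t-Mu(t)\le 2M. \tag{1}$$
Given $\Gamma(u(t))$ and $t\bmod P$, a Boolean circuit of size $O(m)$ computes the digits of $u(t)$, the number $t-Mu(t)$, and copy $t$.

**Definition 5 (Reader).** A *reader* consists of an integer $B\ge4P$, closed intervals $I_t\subseteq[-B/2,B/2]$ for $L\le t<Mq^m$, and the following networks, with variable inputs $z$ and $\psi_{i,s}$ ($i\le m$, $s\le N$).

- For each cell $i$, position $s$, action $A$ and parity $k$, a *cap* $K^k_{i,s,A}$. It uses only $1$, $z$ and the $\psi_{i,j}$ with $j\prec_k s$.
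- A *reading* $R_t$ that depends only on $t\bmod P$. It uses $\pm1$, $z$ and $\psi$.

The networks may share gates. They have total size $O(m)$ and coefficients at most $B$.

To evaluate a network *at level $V$* is to give it any $z\in[-V-L,-V]$, where different networks may receive different $z$. A vector $\psi\ge0$ *displays time $t$* at level $V$ if, for each cell $i$ with age $k$ and symbol $b$ at time $t$, and with $A=x^{k+1}_s(b)$,
$$\psi_{i,s}\ge\min(B,K^k_{i,s,A})\ \text{ for } s\notin T(b),\qquad \psi_{i,s}\le K^k_{i,s,A}+1\ \text{ for } s\in T(b). \tag{2}$$
For each $t$ we require the following at every level $V\in I_t$.

- **(R0)** Every cap is at least $1$ whenever $\psi\ge0$.
- **(R1)** If $\psi$ displays time $t$, then $R_t\ge V+2$.
- **(R2)** If $\psi$ displays time $t-1$, then $R_{t-1}>V$ when $V$ is the left endpoint of $I_t$, and $R_{t-1}<V$ when it is the right endpoint.

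In the game, $V$ will be the common level of all values. Condition (R2) pins this level down, and (R1) makes the next step profitable.

**Proposition 3 (Reduction).** *A reader yields a discounted game with $P+LhN$ Max states and $O(m)$ states in total on which PI, from a suitable policy, takes at least $Mq^m-L$ steps. If the coefficients of the reader are rational with $O(\log B)$ bits, then the numbers in the game are rational with $O(m\log B)$ bits.*

## 2 Turning a reader into a game

*Proof of Proposition 3.* We define the game and the intended policies $\pi_t$. We then solve the evaluation equations of $\pi_t$ and check that PI moves to $\pi_{t+1}$.

**States and policies.** Max owns $P$ *clock states* $c_e$, indexed modulo $P$, and $L$ *registers* of $hN$ states each. Copy $e$ is *alive* at ages $0,\dots,L-1$. During that time it occupies register $e\bmod L$, with one state for each position of each of its cells.

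The policy $\pi_t$ plays action $1$ at the *anchor* $c_{t-L+1}$ and action $0$ at the other clock states. In a living copy of age $\ell\ge1$, a cell with symbol $b$ plays $x^\ell(b)$. The register of the copy of age $0$ plays the words $x^L(b)$ for the symbols $b$ of its previous occupant. Thus, at every age $\ell$, the action that $\pi_{t+1}$ plays at position $s$ is $x_s^{\ell+1}(b)$, where $b$ is the symbol in the living copy. Call it the *intended* action.

Action $0$ at $c_e$ has reward $1$ and moves to $c_{e-1}$. If the anchor has value $V$, then under $\pi_t$
$$v(c_e)=V+\big((e-t+L-1)\bmod P\big). \tag{3}$$
In particular $v(c_e)=V+L-1-\ell$ for a living copy $e$ of age $\ell$. The *height* of a state $s$ occupied by that copy is $\phi_s=v(s)-v(c_e)$.

**Scales.** Let $\varepsilon=(2B)^{-C_0m}$, where $C_0$ is a sufficiently large integer constant. Let $\operatorname{rk}_k(s)$ run from $N$ down to $1$ along $\prec_k$. Put
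$$w_0(s)=\eta=\varepsilon^{L(N+1)},\qquad w_k(s)=\varepsilon^{(L-k)(N+1)-\operatorname{rk}_k(s)}\quad(1\le k<L).$$
All these numbers are at most $\varepsilon$, and $w_{k-1}(j)\le\varepsilon w_k(s)$ for all $j,s$. Since consecutive orders are opposite,
$$j\prec_k s\quad\Longrightarrow\quad w_k(s)\le\varepsilon w_k(j)\ \text{ and }\ w_{k-1}(j)\le w_{k-1}(s). \tag{4}$$
We write $\psi^k_j=\phi_j/w_k(j)$.

**Actions of the registers.** For each $e$ modulo $P$ we build a network with reference state $c_e$ in Lemma 1. By (3), while copy $e$ is alive with age $\ell$, the following quantities are available.

- Constants, the heights in copy $e$, and $z=v(\text{sink})-v(c_e)\in[-V-L,-V]$.
- For $1\le k<L$, the quantity $\theta_k=(v(c_{e+k-L})-v(c_e)+L-k)/P$. It equals $1$ if $\ell\ge k$ and $0$ otherwise.
- For a state $j$ of register $e-k$, where $1\le k\le M$, the quantity $v(j)-v(c_e)+k$. It equals $\phi_j$ if copy $e-k$ is alive and $\phi_j+L$ otherwise.

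Use the last quantities in place of $\phi_j$ to form $X_{i,a}=\sum_{j\in T(a)}\psi^k_j$ for each cell $i$ of copy $e-k$. Apply Lemma 2 to the circuit that computes copy $e$. For each position $s$ of each cell of copy $e$, let $O_{s,A}$ be the output for the statement "$x^1_s(b)=A$", where $b$ is the symbol of that cell.

Now define
$$F_{s,A}=\eta\,O_{s,A}+\sum_{k=1}^{L-1}w_k(s)\min\Big\{B\theta_k,\ \ K^k_{i,s,A},\ \ B\min_{a:\,x^{k+1}_s(a)\ne A}\ \sum_{j\in T(a),\,j\prec_k s}\psi^k_j\Big\}. \tag{5}$$
Here $i$ is the cell of $s$, the positions $j$ lie in the same cell of the same copy, and the cap is evaluated on $\psi^k$. An empty minimum is omitted.

Move the factors $\eta$ and $w_k(s)$ to the inputs. This needs a bounded number of copies of the shared gates. Every input then has a multiplier at most $\varepsilon$, so Lemma 1 applies.

After action $A$ at a register state $s$, Min chooses, through a binary tree, one of the $M$ residues $e$ modulo $P$ that use this register. The result is $v(c_e)+F_{s,A}$, with the network of that residue. If $V\in I_t$ and the heights lie in $[0,1]$, all inputs are at most $B\varepsilon$ in absolute value, so $|F_{s,A}|\le1$ for every residue. By (3), the living copy has the smallest $v(c_e)$, by at least $L$. Hence
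$$Q(s,A)=v(c_e)+F_{s,A}\quad\text{for the living copy }e.$$

**Actions of the clock.** Put $\chi_e=v(c_{e-2})-v(c_e)+3-P$. By (3), $\chi_e=1$ for the anchor and for the *next anchor* $c_{t-M}$, and $\chi_e=1-P$ for the other clock states. Using Lemma 1, arrange that
$$Q(c_e,1)=v(c_e)+\eta\big(\min\{R_{e+M},B\chi_e\}-v(c_e)\big). \tag{6}$$
The reading receives $z=-v(c_e)$. For a state $j$ of register $e+M-k$, where $1\le k\le M$, it receives
$$\big(v(j)-v(c_e)-M+k\big)/w_k(j).$$
This equals $\psi^k_j$ when $c_e$ is the anchor or the next anchor. We add the term $-\eta v(c_e)$ at the last gate, so the action leads to the sink within two moves with probability at least $\eta$.

**An invariant box.** Fix $t$ and $V\in I_t$. Let $\mathcal B$ be the box of height vectors with entries in $[0,1]$ such that, in each cell of a living copy with age $\ell\ge1$ and symbol $b$,
$$\phi_s\ge w_\ell(s)\ \text{ for }s\notin T(b),\qquad \phi_s\le2Bw_{\ell-1}(s)\ \text{ for }s\in T(b).$$
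Take $\phi\in\mathcal B$ and such a cell. All terms of (5) are nonnegative, and those with $k>\ell$ vanish.

Let $A$ be the intended action at $s$. By (C), each sum in term $\ell$ contains a position outside $T(b)$, so it is at least $1$. With (R0), this gives
$$F_{s,A}\ge w_\ell(s)\min(B,K^\ell_{i,s,A})\ge w_\ell(s). \tag{7}$$

Let $A$ be the other action. Taking $a=b$ and using (4), term $\ell$ is at most $2NB^2\varepsilon\,w_{\ell-1}(s)$. Count $\eta O_{s,A}$ as term $0$. The terms of index at most $\ell-2$ sum to at most $LB\varepsilon\,w_{\ell-1}(s)$. These two bounds add up to less than $w_{\ell-1}(s)$. Adding term $\ell-1$ gives
$$F_{s,A}\le2Bw_{\ell-1}(s),\qquad\text{and}\qquad F_{s,A}\le w_{\ell-1}(s)\big(K^{\ell-1}_{i,s,A}+1\big)\ \text{ if }\ell\ge2. \tag{8}$$

For the copy of age $0$, the inputs $X_{i,a}$ satisfy Lemma 2 with $\nu=2NB\varepsilon$, by (C) and the definition of $\mathcal B$. So $F_{s,A}=\eta$ for the intended action and $F_{s,A}\le\eta/2$ for the other. At every age, therefore, the intended action is better by at least $\eta/2$.

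At ages $\ell\ge1$, the policy $\pi_t$ plays the intended action exactly outside $T(b)$. By (7) and (8), the vector $(F_{s,\pi_t(s)})_s$ lies in $\mathcal B$.

**Evaluating $\pi_t$.** Map $(\phi,V)\in\mathcal B\times I_t$ to the pair formed by $(F_{s,\pi_t(s)})_s$ and the point of $I_t$ nearest to the anchor's reading $R_{t-1}$. This map is continuous, so Brouwer's theorem gives a fixed point.

At this fixed point, let $1\le k\le M$. We claim that $\psi^k$ satisfies (2) in every cell of age $k$ or $k+1$.

- At age $k$, use (7) outside $T(b)$, and $\psi^k_s\le2B\varepsilon\le1$ on $T(b)$.
- At age $k+1$, use $\psi^k_s\ge1/\varepsilon\ge B$ outside $T(b)$, and (8) on $T(b)$.

So the inputs of the anchor display time $t-1$, and those of the next anchor display time $t$. If $R_{t-1}\ne V$, then $V$ would be an endpoint of $I_t$ with $R_{t-1}$ beyond it, which (R2) excludes. Hence $R_{t-1}=V$, and by (6) all evaluation equations hold.

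At the anchor, action $0$ has $Q=V+P$, so the anchor switches. At the next anchor, whose value is $V+1$, action $1$ is better by at least $\eta$, by (R1). At the other clock states $B\chi_e\le-B$, so action $1$ is worse by at least $\eta$. Thus every Max state prefers its action in $\pi_{t+1}$ by at least $\eta/2$.

**Discounting.** Under $\pi_t$, from any state and whatever Min does, play reaches the sink within $O(m)$ moves with probability at least $\eta/2$. The expected time to the sink is therefore $O(m/\eta)$.

Take $\gamma=1-\eta^3$. Our solution has entries $O(B)$, so it satisfies the discounted equations up to $O(B\eta^3)$, and exactly at the sink. Sum these errors along play. For an upper bound on the value, use Min's minimizing actions in our solution. For a lower bound, use an arbitrary strategy of Min. The true value is then within $O(mB\eta^2)$ of our solution. This is negligible compared with $\eta$, so PI moves from $\pi_t$ to $\pi_{t+1}$ for $L\le t<Mq^m$.

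Finally, every number in the game is obtained by a bounded number of arithmetic operations from constants, coefficients, and powers of $2B$ with exponent $O(m)$. This gives the bound on bit length. □

## 3 The base 2 is optimal

**Theorem 1.** *For every $c<2$ and all sufficiently large $n$, there is a discounted 2TBSG with rational data, $n$ Max states, $O_c(n)$ states in total and at most two actions per state, on which PI takes at least $c^n$ steps from a suitable policy.*

The cell is an array with three families of parity checks.

**Lemma 4 (Parity cell).** *There are cells with $N\to\infty$ and $(\log_2q)/N\to1$ whose positions are partitioned into an ordered list of* windows *with the following property. If $T(a)$ and $T(b)$ agree on all windows before $\omega$, then:*

1. *if they differ on $\omega$, then $\omega$ meets $T(a)\setminus T(b)$;*
2. *if $s\in\omega$ and $x^k_s(a)\ne x^k_s(b)$, then $\omega$ contains some $j\in T(a)\setminus T(b)$ with $j\prec_ks$.*

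*Proof.* Consider $r\times r$ arrays of blocks $a_{p,p'}\in\mathbb F_2^r$, so that $N=r^3$. A *line* is a row, a column, or an antidiagonal $p+p'=\text{const}$. The windows are the antidiagonals, ordered by increasing $p+p'$.

Let $\Sigma$ be a largest class of arrays that have the same sum on each line and the same Hamming weight in each block. Then $q\ge2^{r^3-4r^2}(r+1)^{-r^2}$.

Number the positions block by block, in order of increasing $p'-p$, with ties broken arbitrarily. On each block, let $x^1(a)$ be the sum of all earlier blocks on the three lines through it. Let $x^0(a)=x^1(a)+a$. Then $T(a)$ is the support of $a$. Because block weights are equal, any block where $a$ and $b$ differ meets $T(a)\setminus T(b)$. This proves part 1.

Put $\Delta=a+b$, whose line sums vanish. On a given block, $x^1(a)+x^1(b)$ is the sum of the earlier blocks of $\Delta$ on the three lines. Since $3$ is odd, $x^0(a)+x^0(b)$ is the sum of the later ones. So $x^{k+1}(a)$ and $x^{k+1}(b)$ agree up to and including the first nonzero block of $\Delta$ in $\prec_k$. This proves (C).

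Now suppose $\Delta$ vanishes on the windows before $\omega$, and take a block $(p,p')$ of $\omega$. The earlier blocks of its row and the later blocks of its column lie in those windows. So its row contributes $0$ to $x^1(a)+x^1(b)$, and its column contributes $\Delta_{p,p'}$. Hence $x^0(a)+x^0(b)$ is the sum of the earlier blocks of $\Delta$ in $\omega$, and $x^1(a)+x^1(b)$ is the sum of the later ones. This proves part 2. □

*Proof of Theorem 1.* Choose $M$ and then a parity cell so that $q^{M/(LN)}>c$. By discarding fewer than $P$ symbols of a large cell, we may assume that $P$ divides $q$. List the symbols lexicographically by windows. Then the symbols that agree before any given window are consecutive.

We build a reader in four steps. The magnitude of $z$ will encode the counter, and the caps will use it to learn the earlier windows of each cell.

**Encoding time.** Append to the digits $d_m,\dots,d_1$ associated with $u(t)$ the digit $d_0=P-1-t+Mu(t)$, and call the result $d(t)$. By (1), $0\le d_0<P\le q$, and $d(t)$ strictly decreases in lexicographic order. Also
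$$d_0\equiv-1-t-M(1+d_1)\pmod P. \tag{9}$$

Put $C=8q$ and $Z(d)=\sum_{i=0}^m d_iC^i$. For a large perfect square $\beta$, set
$$B=\beta^{C^{m+2}},\qquad I_t=\big[-\beta^{Z(d(t-1))+2},\,-\beta^{Z(d(t-1))+1}\big].$$
We fix $m$ and let $\beta\to\infty$. The constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $m$, $M$ and the cell.

Fix $t$ and write $d=d(t-1)$. A level in $I_t$ is $V=-\beta^{Z(d)+1+\xi}$ with $0\le\xi\le1$. At this level, $z/\beta\asymp\beta^{Z(d)+\xi}$. Define
$$Z_i=\xi+\sum_{l\le i}d_lC^l\le qC^i,\qquad G_i(d)=\tfrac12\sum_{l>i}d_lC^l .$$

**Extracting the digits.** We use the following observation. Suppose $g\asymp\beta^G$ and $f\asymp\beta^{G+X+y}$, where $X$ belongs to a finite set $\mathcal X$ and $0\le y\le D$. Suppose a function $\rho$ satisfies $0\le\rho(X'')-\rho(X')\le X''-X'-D$ for consecutive $X'<X''$ in $\mathcal X$. Then
$$\min_{X'\in\mathcal X}\big(\beta^{\rho(X')}g+\beta^{\rho(X')-X'-D}f\big)\asymp\beta^{G+\rho(X)}. \tag{10}$$
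Indeed, $X'=X$ gives this order. For $X'>X$ the first summand has at least this order, and for $X'<X$ the second does.

We construct signals
$$g_i\asymp\beta^{G_i(d)},\qquad f_i\asymp\beta^{G_i(d)+Z_i},$$
starting with $g_{m+1}=g_m=1$ and $f_{m+1}=f_m=z/\beta$. Obtain $g_{i-1}$ from $(f_i,g_i)$ by (10), with $X=d_iC^i$, $D=C^i/2$ and $\rho(X)=X/2$. Set
$$f_{i-1}=\min_{0\le\delta<q}\big(\beta^{\delta C^i/2}g_i+\beta^{-\delta C^i/2}f_i\big).$$
Since $0\le Z_{i-1}\le C^i/8$, the smallest order is attained at $\delta=d_i$, and it is the required one.

Fix a cell $i$ and a window $\omega$. Keep $d_{i+1}$ fixed and raise digit $i$ from $0$ to $d_i$. Let $\iota_{i,\omega}(d_{i+1},d_i)<q$ count the steps at which the symbol of the cell changes in the windows before $\omega$. Put
$$E_{i,\omega}(d)=G_i(d)+2\iota_{i,\omega}(d_{i+1},d_i)+3.$$
Call a symbol $a$ *current* for $(i,\omega)$ if it agrees before $\omega$ with the symbol that $d$ assigns to cell $i$. We construct signals
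$$J_{i,\omega,a}\asymp\begin{cases}\beta^{E_{i,\omega}(d)-2}&\text{if $a$ is current,}\\ \beta^{E_{i,\omega}(d)}&\text{otherwise.}\end{cases}$$
To do so, apply (10) to $(f_{i+1},g_{i+1})$ with $X=d_{i+1}C^{i+1}+d_iC^i$, $D=C^i/2$ and
$$\rho(X)=\tfrac12d_{i+1}C^{i+1}+2\iota_{i,\omega}+3-2\cdot\mathbf 1[a\text{ is current}].$$
The hypothesis on $\rho$ holds for both kinds of consecutive pairs.

- When $d_i$ increases by one, $\rho$ is unchanged if $\iota_{i,\omega}$ is unchanged. Otherwise it increases by an amount in $[0,4]$, and $4\le C^i-D$.
- When $d_{i+1}$ increases by one and $d_i$ returns to $0$, the increase lies in $[\frac12C^{i+1}-2q,\ \frac12C^{i+1}+2]$. The permitted increase is at least $\frac78C^{i+1}$.

**The caps.** For $s\in\omega$, let
$$K^k_{i,s,A}=\min_{a:\,x^k_s(a)\ne A}\Big(J_{i,\omega,a}+\sum_{j\in T(a)\cap\omega,\ j\prec_ks}\psi_{i,j}\Big),$$
where an empty minimum is $B$. Since $J_{i,\omega,a}\gtrsim\beta$, condition (R0) holds.

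Suppose that (2) holds in cell $i$ for a symbol $b$ that is current for $(i,\omega)$. Then, for $s\in\omega$,
$$\psi_{i,s}\gtrsim\beta^{E_{i,\omega}(d)}\ \text{ if }s\notin T(b),\qquad \psi_{i,s}\lesssim\beta^{E_{i,\omega}(d)-2}\ \text{ if }s\in T(b). \tag{11}$$
We prove this by induction along $\prec_k$. If $s\in T(b)$, the action in (2) differs from $x^k_s(b)$, so we may take $a=b$ in the cap. This gives the upper bound.

If $s\notin T(b)$, every $a$ in the cap has $x^k_s(a)\ne x^k_s(b)$. If $a$ is not current, $J_{i,\omega,a}$ is large enough. If $a$ is current, part 2 of Lemma 4 puts an earlier position outside $T(b)$ in its sum, and induction applies.

**The readings.** A *candidate* for time $\tau$ is any digit string $d'$ with $0\le d'_0<P$ that satisfies (9) with $\tau$ in place of $t$. Let $b_i(d')$ be the symbol it assigns to cell $i$. Put
$$Y(d')=\beta^{-G_0(d')-d'_0-1/2}f_0+\sum_{i,\omega}\beta^{1-E_{i,\omega}(d')}\sum_{s\in T(b_i(d'))\cap\omega}\psi_{i,s},$$
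and let $R_\tau=B\big(\min_{d'}Y(d')-1\big)$, with the minimum over these candidates.

This minimum has a network of size $O(m)$. Start with $Y_0(d'_1)=\beta^{-d'_0-1/2}f_0$, where $d'_1$ determines $d'_0$ by (9), and compute
$$Y_i(d'_{i+1})=\min_{d'_i}\Big(\beta^{-d'_iC^i/2}\,Y_{i-1}(d'_i)+\sum_\omega\beta^{-2\iota_{i,\omega}(d'_{i+1},d'_i)-2}\sum_{s\in T(b_i(d'))\cap\omega}\psi_{i,s}\Big).$$
Then $Y_m(0)=\min_{d'}Y(d')$.

Let $\tau\in\{t-1,t\}$ and suppose that $\psi$ displays time $\tau$. Write $d^*=d(\tau)$, so that $d^*\le d$. A candidate $d'$ falls into one of three cases.

*Case 1: $d'<d$.* The integer $G_0(d)+d_0$ is strictly increasing in $d$. So the first term gives $Y(d')\gtrsim\beta^{1/2}$.

*Case 2: $d'\ge d$ and $d'\ne d^*$.* Let $i$ be the highest index where $d'$ and $d^*$ differ. Both are candidates, so $i\ge1$. The strings $d'\ge d\ge d^*$ agree above $i$, and $b_i(d)$ lies between $b_i(d')$ and $b_i(d^*)$ in the list of symbols.

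Let $\omega$ be the first window where $b_i(d')$ and $b_i(d^*)$ differ. All three symbols, and those between them, agree before $\omega$. Hence $b_i(d^*)$ is current and $E_{i,\omega}(d')=E_{i,\omega}(d)$. By part 1 of Lemma 4, $\omega$ meets $T(b_i(d'))\setminus T(b_i(d^*))$. By (11), $Y(d')\gtrsim\beta$.

*Case 3: $d'=d=d^*$.* All displayed symbols are current, so by (11) the terms in $\psi$ sum to $O(\beta^{-1})$. Hence $Y(d')\asymp\beta^{\xi-1/2}$.

For $\tau=t$, Case 3 cannot occur. Thus $R_t\ge B$, which gives (R1). For $\tau=t-1$, we get $R_{t-1}\ge B$ at the left endpoint $\xi=1$, and $R_{t-1}<-B/2$ at the right endpoint $\xi=0$. This gives (R2).

**Counting steps.** Each cell contributes a bounded number of gates, so for large $\beta$ we have a reader. Given $n$, take the largest $h$ with $P+LhN\le n$. Pad the game of Proposition 3 with Max states that move directly to the sink and already play their better action. Then $m=Mn/(LN)-O(1)$, and $Mq^m-L\ge c^n$ for large $n$. □

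## 4 The Fibonacci bound fails on games of polynomial size

The encoding in Section 3 needs exponentially long numbers. We now dispense with the input $z$, at the price of a cell of lower rate. Let $H$ be the binary entropy function and let $p^*=0.77290\ldots$ be the solution of $H(p)=p$ in $(1/2,1)$.

**Theorem 2.** *For every $c<2^{p^*}=1.7087\ldots$ and all sufficiently large $n$, there is a discounted 2TBSG with $n$ Max states, $O_c(n)$ states in total, at most two actions per state and rational numbers of $O_c(n^2)$ bits, on which PI takes at least $c^n$ steps from a suitable policy.*

**Lemma 5 (Erasure cell).** *There are cells with $N\to\infty$ and $\liminf(\log_2q)/N\ge p^*$ that carry two more words $y^0(a),y^1(a)$ with the following property. Split the set $\{s:x^k_s(a)=y^k_s(a)\}$ into its part $\mathrm{Lo}^k(a)$ inside $T(a)$ and its part $\mathrm{Hi}^k(a)$ outside $T(a)$. Then:*

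**(C′)** *For every $k$ and all $a\ne b$, some $j\in\mathrm{Lo}^k(a)\cap\mathrm{Hi}^k(b)$ precedes, in $\prec_k$, every position where $y^k(a)$ and $y^k(b)$ differ.*

*Proof.* Fix $p\in(p^*,1)$ and $r$, and let $\kappa$ be large. Let $\mathcal M$ be the set of vectors of weight $\lfloor(1-p)\kappa\rfloor$ in $\mathbb F_2^\kappa$. Choose a uniformly random map $f:\mathcal M\to\mathbb F_2^\kappa$.

Call $(\mu,\nu)\in\mathcal M^2$ *good* if, for every $\mu'\ne\mu$, the vectors $f(\mu)$ and $f(\mu')$ differ somewhere on the zeros of $\nu$. A given pair fails with probability at most $2^{(H(p)-p)\kappa}$, which tends to $0$.

Consider arrays $(\mu_{i,j})$ over $\mathcal M$ with $1\le i\le r$ and $0\le j\le r$. We can fix $f$ so that, in at least half of the arrays, all horizontally adjacent pairs are good in both orders. Keep only these arrays. Define
$$v_{1,j}=0,\qquad v_{i+1,j}=v_{i,j}+\mu_{i,j}+f(\mu_{i,j}).$$

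The cell has $r^2$ blocks $(i,j)$, $1\le i,j\le r$, of $\kappa$ positions each, in lexicographic order. On block $(i,j)$, set
$$\begin{aligned}x^0&=v_{i,j}+\mu_{i,j}=v_{i+1,j}+f(\mu_{i,j}),& y^0&=v_{i,j},\\ x^1&=v_{i+1,j-1}+\mu_{i,j-1}=v_{i,j-1}+f(\mu_{i,j-1}),& y^1&=v_{i+1,j-1}.\end{aligned}$$
Let $\Sigma$ be a largest class of arrays that agree in all $\mu_{i,0}$, $\mu_{i,r}$ and $v_{r+1,j}$, and in the sizes of $T$, $\mathrm{Lo}^0$ and $\mathrm{Lo}^1$ within each block. Then
$$q\ge\tfrac12|\mathcal M|^{r(r-1)}\,2^{-\kappa(r+1)}(\kappa+1)^{-3r^2}.$$
Letting $\kappa\to\infty$, then $r\to\infty$, then $p\downarrow p^*$ gives the claimed rate.

Take $a\ne b$ and $k$ even. Let $i$ be the first row in which the arrays differ, and let $j\le j'$ be the first and last columns in which that row differs. Then $1\le j\le j'\le r-1$, and the vectors $v_{i',\cdot}$ agree for $i'\le i$.

The words $x^1$ agree up to and including block $(i,j)$, while the words $x^0$ differ on that block. There, $T(a)$ and $T(b)$ are distinct sets of equal size. This proves (C).

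On block $(i,j'+1)$, the two symbols have the same $x^0$ and the same $y^0$. These two words coincide exactly on the zeros of $\mu_{i,j'+1}$. By goodness, $x^1(a)$ and $x^1(b)$ differ somewhere on that set. Its subsets $\mathrm{Lo}^0(a)$ and $\mathrm{Lo}^0(b)$ are therefore distinct and of equal size, so the block meets $\mathrm{Lo}^0(a)\cap\mathrm{Hi}^0(b)$. The words $y^0$ agree through row $i$, which proves (C′).

For odd $k$, let $i$ be the last differing row, and define $j\le j'$ as before. The vectors $v_{i',\cdot}$ agree for $i'>i$, because $v_{r+1,\cdot}$ is fixed. The same arguments, with the superscripts exchanged, give (C) on block $(i,j'+1)$ and (C′) on block $(i,j)$. □

*Proof of Theorem 2.* Choose $M$ and an erasure cell such that $q^{M/(LN)}>c$ and $P$ divides $q$. Let $B=2^{C_1m}$ for a large integer constant $C_1$, and let
$$K^k_{i,s,A}=\min_{a:\,y^k_s(a)\ne A}\Big(1+\sum_{j\in\mathrm{Lo}^k(a),\ j\prec_ks}\psi_{i,j}\Big),$$
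where an empty minimum is $B$. Condition (R0) is clear.

Suppose that (2) holds in cell $i$ for the symbol $b$. If $s\in\mathrm{Hi}^k(b)$, the action in (2) is $y^k_s(b)$. By (C′), every sum in the cap contains an earlier position of $\mathrm{Hi}^k(b)$. By induction, $\psi_{i,s}\ge B$.

If $s\in\mathrm{Lo}^k(b)$, the action in (2) is not $y^k_s(b)$. Taking $a=b$ shows that $\psi_{i,s}$ is at most $2$ plus the sum over the earlier positions of $\mathrm{Lo}^k(b)$. So the total over $\mathrm{Lo}^k(b)$ is at most $2^{N+1}$.

By (C′) again, the inputs $X_{i,a}=B^{-1}\sum_{j\in\mathrm{Lo}^k(a)}\psi_{i,j}$ satisfy Lemma 2 with $\nu=2^{N+1}/B$. Simulate the circuit that outputs indicators for the digits of $u(t)$ and for $t-Mu(t)$. The number $4t+1$ is a fixed nonnegative combination of these indicators and $1$, with integer coefficients $2^{O(m)}$. Let $R_t$ be the same combination of the simulated outputs.

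For large $C_1$, a display of time $t$ gives $R_t\in[4t+1,4t+2]$. So (R1) and (R2) hold with $I_t=[4t-4,4t-1]$. Apply Proposition 3, and count steps as in Theorem 1. □

Theorem 2 also holds for simple stochastic games of polynomial size with $n$ Max vertices, by the reduction of Zwick & Paterson [ZP96]. Rescale the rewards into $[0,1]$. After each action, stop with probability $1-\gamma$, and then let Max win with probability equal to the reward. Simulate the rational probabilities with fair coins. The values change by an increasing affine map, so the run of PI is the same.

## 5 The problem and the ideas in earlier work

Howard [How60] introduced PI for MDPs, and Hoffman & Karp [HK66] extended it to games. The $O(2^n/n)$ bound of [MS99] was obtained for simple stochastic games in [TVK11]. For a fixed discount factor, PI is strongly polynomial [HMZ13], so the discount in our games has to approach $1$.

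Friedmann [Fri09] proved the first exponential lower bound for games, and Fearnley [Fea10] the first for MDPs. Zhong & Ye [ZY26] recently obtained one for deterministic MDPs with two actions. These constructions spend several decision states on each bit of a counter. Larger bases were reached in abstract settings: $\sqrt2$ for AUSOs [SS05] and $1.4269$ for order-regular matrices [GHDJ14]. In the other direction, Goenka et al. [GGK+22] proved the Fibonacci bound, up to a polynomial factor, for deterministic MDPs.

Several of our ingredients have precedents. The clock is a profitable cycle that is never closed, in the spirit of Friedmann's gadgets. Fearnley & Savani [FS18] simulated Boolean circuits inside Switch-All, and Lemma 2 is the standard dual-rail simulation. The recursion for $(f_i,g_i)$ resembles the repeated folding in the polyhedral approximations of Ben-Tal & Nemirovski [BN01]. The equation $H(p)=p$ also governs the two-write memories of Rivest & Shamir [RS82], and the map $f$ in Lemma 5 is an ordinary random erasure code.

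## 6 Summary and perspectives

Theorem 1 and the upper bound of [MS99, HGDJ] solve Problem 1 for 2TBSGs: the base is $2$, already with $O(n)$ states in total. By Theorem 2, the base is at least $1.7087$ for instances of polynomial encoding length. On such instances PI can thus be exponentially slower than the $O(1.61^n)$ guarantee of the Fibonacci Seesaw [SW01].

We leave two questions open. The first is whether polynomial encoding length forces a base below $2$. The second is the base for two-action MDPs. Min evaluates our networks within a single step of PI, and we do not know how to replace this without adding many Max states.
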